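# What boosting can and cannot add to the HP filter for integrated trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does iterating the Hodrick–Prescott (HP) filter achieve anything that a smaller smoothing parameter does not? We answer this question for the exact finite-sample filter under mean squared error. The trend combines integrated, local-to-unity and piecewise polynomial components. The cycle is stationary, has short memory and is uncorrelated with the trend. When the bandwidth diverges more slowly than the sample size, every boosted filter is asymptotically matched, within a factor $1.0354\ldots$, by one HP pass with an explicit, model-free parameter. The factor is sharp, and the best number of iterations is one or three. The obstruction lies at the ends of the sample, and it can be removed. We construct an orthogonal rotation of the data, depending only on the sample size, after which boosting attains the optimal error rate for unbroken trends of every integer order, including at the last observation. In Gaussian models whose optimal bandwidth avoids the extremes, a data-driven stopping rule then comes asymptotically within 3 percent of the Kalman smoother for orders two to five.

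## 1 Introduction

Measurement of the business cycle starts from a decomposition
$$x_t=f_t+c_t,\qquad t=1,\dots,n,$$
of an observed series into trend and cycle. The mechanism behind the trend is rarely known, so a useful filter must be accurate under many mechanisms at once.

The filter of Hodrick and Prescott (1997) estimates the trend by $S_\lambda x$, where
$$S_\lambda=(I+\lambda A)^{-1},\qquad A=DD',$$
and $D'$ is the $(n-2)\times n$ second-difference matrix. Phillips and Jin (2021) argued that conventional values of $\lambda$ leave part of a stochastic trend in the residual. Phillips and Shi (2021) responded with the boosted HP (bHP) filter, which filters the residual repeatedly:
$$\hat f(\lambda,m)=[I-(I-S_\lambda)^m]x .$$
Mei, Phillips and Shi (2024, hereafter MPS) extended its consistency theory to all orders of integration and to roots local to unity. Biswas, Sabzikar and Phillips (2022) treated long range dependence.

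These results concern the series after a normalization that makes the cycle vanish. The estimator $\hat f=x$ is consistent in the same sense, so they cannot rank filters. The simulations in MPS do rank filters, by mean squared error (MSE), but they hold $\lambda$ fixed as $m$ grows. MPS (Section 4.2) leave open how $m$ is linked to an optimally chosen $\lambda$. The work by Yamada and by Biswas et al. that they discuss relates the two smoothers but does not compare their risks. Two questions therefore remain. Does iteration have any value of its own? Can a boosted filter be close to optimal for all these trends?

Theorem 1 answers the first question for the trends of MPS, with a short memory cycle uncorrelated with the trend and a bandwidth $h$ satisfying $1\ll h\ll n$. Suppose the trend has an $I(1)$, local-to-unity or $I(2)$ component, or a break in level or slope. Then one HP pass with an explicit parameter is asymptotically at least as accurate as $m$ passes. For every other trend in the class, boosting saves less than 3.5 percent. In Gaussian models the comparison also holds for realized losses, and hence for data-driven tuning within this bandwidth range.

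The reason is a boundary effect. MPS work with the doubly infinite operator, for which $m$ passes remove polynomials of degree $4m-1$. The matrix $(I-S_\lambda)^m$ removes only straight lines. To this matrix, every trend smoother than $I(3)$ in the class looks like an $I(3)$ trend.

Theorems 2 and 3 answer the second question for trends without breaks. There is an orthogonal matrix $O_n$ such that ordinary boosting of $O_nx$, rotated back, has the optimal error rate for every order of integration. The bound holds in finite samples and at every date. In Gaussian models, a stopping rule that knows neither the order nor the dynamics of the cycle has an explicit asymptotic efficiency. Its excess loss over the Kalman smoother is 11 percent for order one and below 3 percent for orders two to five.

Several ingredients have precedents.

- Rice and Rosenblatt (1983) found that boundary terms dominate the bias of the cubic smoothing spline. Lemma A.2 is a discrete version that allows breaks.
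- De Jong and Sakarya (2016) related the HP matrix to the cosine basis, and Sakarya and de Jong (2020) studied its end effects for fixed $\lambda$.
- Bühlmann and Yu (2003) argued that boosting a spline adapts to higher smoothness. Remark 2 returns to this.
- Ali, Kolter and Tibshirani (2019) bounded the risk of gradient flow by 1.69 times that of ridge regression. Our comparison runs in the opposite direction.
- Eubank and Speckman (1990) and Oehlert (1992) corrected boundary effects up to a fixed order. Our rotation handles all orders at once. Its use of geometrically separated scales is borrowed from the extension operator of Seeley (1964), which is not orthogonal.

Section 2 derives the risk of the boosted filter, and Section 3 compares boosting with retuning. Section 4 introduces the rotation. Section 5 checks the risk formula against published simulations. Proofs are in the Appendix.

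## 2 The risk of the boosted filter

### 2.1 Trends and cycles

**Assumption 1.** For an arbitrary scale $a_n>0$ and a finite index set $\mathcal I$,
$$f_t=a_n\Big[d(t/n)+\sum_{i\in\mathcal I}n^{1/2-q_i}f_{it}\Big].$$
The function $d$ is piecewise polynomial with finitely many breaks in $(0,1)$. Each $f_i$ has zero initial values and satisfies either $\Delta^{q_i}f_{it}=u_{it}$ for an integer $q_i\ge1$, or $f_{it}=e^{\xi_i/n}f_{i,t-1}+u_{it}$ with $q_i=1$. The vector $(u_{it})_i$ is centered and covariance stationary, with a continuous spectral density and a positive definite long run covariance $\Omega$.

**Assumption 2.** The cycle is centered, covariance stationary and uncorrelated with $u$ at all lags. It has a continuous spectral density and long run variance $\omega_c^2>0$.

We call the model Gaussian if $(u,c)$ is jointly Gaussian. A single component with $a_n=\sigma n^{q-1/2}$ is an $I(q)$ trend with innovations $\sigma u_t$.

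Let $r$ be the smallest $j\in\{0,1\}$ for which some $q_i=j+1$ or $d^{(j)}$ has a jump. Set $r=2$ if there is no such $j$, and put
$$\beta=2r+1\in\{1,3,5\}.$$
Let $\omega_j^2$ be the long run variance of $\sum_{i:q_i=j}u_{it}$. Write $[\cdot]_\tau$ for the jump at a break $\tau$, and define
$$\mathcal E(d)=\sum_\tau[d^{(r)}]_\tau^2+4\cdot1\{r=2\}\big(d''(0)^2+d''(1)^2\big),$$
$$\Theta=\omega_{r+1}^2+\mathcal E(d)+4\cdot1\{r=2\}\int_0^1k(s)'\Omega k(s)\,ds,\qquad k_i(s)=\frac{s^{q_i-3}}{(q_i-3)!}.$$
We require $\Theta>0$. This is automatic when the trend has a stochastic component.

### 2.2 Shrinkage and mean squared error

Define the loss $L_n(\lambda,m)=n^{-1}\|\hat f(\lambda,m)-f\|^2$ and the MSE $M_n=EL_n$. The estimated cycle has the same loss. The *bandwidth* is
$$h=(\lambda/m)^{1/4}.$$
Fix any sequence $\ell_n\to\infty$ and let $\mathcal T_n=\{(\lambda,m):\ell_n\le h\le n/\ell_n\}$. For suitable $\ell_n$ this contains the regime $\lambda=\mu n^4$, $m\to\infty$ of MPS, provided $m=o(n^4)$.

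We have $(I-S_\lambda)^m=R_m(hA^{1/4})$, where
$$R_m(z)=\Big(1+\frac1{mz^4}\Big)^{-m},\qquad G_m=1-R_m .$$
As $m$ grows, $R_m$ decreases to $R_\infty(z)=e^{-1/z^4}$. Put
$$b_m(\beta)=\int_0^\infty R_m^2z^{-\beta-1}dz,\qquad v_m=\int_0^\infty G_m^2\,dz .$$

**Proposition 1.** *Under Assumptions 1 and 2, uniformly on $\mathcal T_n$,*
$$M_n(\lambda,m)\sim\frac1\pi\Big[a_n^2\,\Theta\,b_m(\beta)\Big(\frac hn\Big)^\beta+\frac{\omega_c^2v_m}{h}\Big].\tag{1}$$
*The two terms are separately equivalent to the contributions of the trend and the cycle. In the Gaussian model, replace $\Theta$ by a suitable random variable that does not depend on $(\lambda,m)$. The ratio of $L_n$ to the resulting expression then tends to one in probability, uniformly on $\mathcal T_n$.*

**Remark 1.** The exponent $\beta$ never exceeds 5, whatever the order of integration or the number of passes. The factor 4 in $\mathcal E$ says that each end of the sample acts like a break in curvature, of twice the curvature there.

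## 3 Boosting versus retuning

Define
$$J_m=\prod_{j=1}^{m-1}\Big(1+\frac1{4j}\Big),\qquad V_m=\frac43(2J_m-J_{2m}),\qquad Q_m(\beta)=\prod_{j=2}^{2m-1}\Big(1-\frac\beta{4j}\Big).$$
For fixed $\lambda$, going from one pass to $m$ passes multiplies the first term of (1) by $Q_m(\beta)$ and the second by $V_m$. Let
$$\gamma=\big(V_3^5Q_3(5)\big)^{-1/6}=\frac{2048}{(231\cdot3039^5)^{1/6}}=1.0354\ldots$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Parts (a), (b) and (d) hold uniformly on $\mathcal T_n$.*

*(a) If $\beta\in\{1,3\}$, then $M_n(\lambda/V_m^4,\,1)\le(1+o(1))\,M_n(\lambda,m)$.*

*(b) For every $\beta$, $M_n(\lambda/(\gamma V_m)^4,\,1)\le(\gamma+o(1))\,M_n(\lambda,m)$.*

*In the Gaussian model, (a) and (b) also hold for $L_n$, with $o_p(1)$ in place of $o(1)$.*

*(c) If $n^{-1}\ll a_n^2\ll n^\beta$, then, uniformly in $m$,*
$$\frac{\inf_\lambda M_n(\lambda,m)}{\inf_\lambda M_n(\lambda,1)}\to\big(V_m^\beta Q_m(\beta)\big)^{1/(\beta+1)} .$$
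*For $\beta\in\{1,3\}$ the limit is uniquely minimized at $m=1$. For $\beta=5$ it is uniquely minimized at $m=3$, where it equals $1/\gamma$. Thus $\gamma$ is sharp.*

*(d) Replace Assumption 2 by the requirement that $c$ be centered, square integrable and uncorrelated with $f$. Then*
$$M_n\big(\lambda/(m\sqrt{\gamma_\beta}),1\big)\le(\gamma_\beta+o(1))\,M_n(\lambda,m),\qquad\gamma_\beta=\big(2^{\beta/4}\,\Gamma(2-\beta/4)\big)^{8/(8+\beta)} .$$
*Here $\gamma_1<1.09$, $\gamma_3<1.36$ and $\gamma_5<1.94$.*

The replacement parameter in (b) requires no knowledge of the model. For $\lambda=1600$ and $m=2,3,4$, part (a) gives $557$, $330$ and $234$, and part (b) gives $484$, $287$ and $203$. Part (d) shows that, in this regime, boosting cannot halve the MSE even for a cycle chosen in its favor.

For strong trends of high order, the end effect prevents the filter from estimating the cycle at all.

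**Corollary 1.** *Under Assumptions 1 and 2, if $\beta=5$ and $a_n^2/n^5\to\infty$, then*
$$\inf_{\lambda>0,\;m\ge1}M_n(\lambda,m)\to Ec_t^2 .$$

The limit is the MSE of reporting a zero cycle. The corollary covers every $I(q)$ trend with $q\ge4$ and a fixed innovation variance, however small.

## 4 Boosting after a rotation

### 4.1 One basis for all orders

Boosting shrinks coordinates in the eigenbasis of $A$, and a smooth trend with curved ends has slowly decaying coordinates in that basis. We therefore change the basis.

Start from the cosines
$$\phi_0=n^{-1/2}\mathbf 1,\qquad\phi_k(t)=\sqrt{2/n}\,\cos\big(\pi k(t-\tfrac12)/n\big),\quad1\le k<n .$$
Group the indices into blocks. Block $0$ is $\{0,1\}$ and block $j$ is $\{2^j\le k<2^{j+1}\}$, except that the last block, $\bar j=\lfloor\log_2n\rfloor-1$, extends to $n-1$. Let $P_j$ project on block $j$ and put $\Lambda=\sum_j2^jP_j$. Write $\iota_t$ for the unit vector at date $t$ and $\|\cdot\|_F$ for the Frobenius norm.

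**Lemma 1.** *For each $n\ge4$ there is an orthogonal matrix $U$ that fixes $\phi_0$, maps the centered linear trend to a multiple of $\phi_1$, and satisfies the following with constants independent of $n$.*

*(a) $\|\Lambda^qUy\|\le C_q(\|y\|+n^q\|\Delta^qy\|)$ for all $y\in\mathbb R^n$ and all integers $q\ge1$.*

*(b) $\|P_jU\iota_t\|^2\le C2^j/n$ for all $j$ and $t$.*

*(c) $\|P_i(U-I)P_j\|_F\le C_\sigma2^{-\sigma(i-j)}$ for all $i,j$ and all $\sigma\ge-1$.*

Part (a) gives decay of every order with no boundary conditions. Part (b) prevents the basis from concentrating at the ends, as Legendre polynomials do. Part (c) keeps it close enough to the cosines to preserve asymptotic constants.

Let $\chi_0,\dots,\chi_{n-1}$ be orthonormal eigenvectors of $A$, with eigenvalues $0=\kappa_0=\kappa_1<\kappa_2\le\cdots$. Take $\chi_0=\phi_0$ and $\chi_1=U'\phi_1$, and set
$$O_n=\sum_k\chi_k\phi_k'U .$$
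This matrix is orthogonal and fixes linear trends.

**Algorithm 1** (rotated bHP).

1. Compute $O_nx$.
2. Apply the bHP filter with parameters $(\lambda,m)$.
3. Multiply by $O_n'$ to obtain $\tilde f(\lambda,m)$.

This is ordinary $L_2$-boosting of the symmetric smoother $O_n'S_\lambda O_n$, which has the same eigenvalues as the HP filter. Denote its loss and MSE by $\tilde L_n$ and $\tilde M_n$.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\mathcal I\neq\emptyset$ and $d$ a polynomial. Put $q=\min_iq_i$, and let $m\ge q$.*

*(a) There is a constant $C$, independent of $n,a_n,\lambda,m$, such that for $1\le h\le n$,*
$$\max_{1\le t\le n}E(\tilde f_t-f_t)^2\le C\Big[a_n^2\Big(\frac hn\Big)^{2q-1}+\frac1h\Big].$$

*(b) Uniformly on $\mathcal T_n$,*
$$\tilde M_n(\lambda,m)\sim\frac1\pi\Big[a_n^2\,\omega_q^2\,b_m(2q-1)\Big(\frac hn\Big)^{2q-1}+\frac{\omega_c^2v_m}h\Big].$$

To judge these rates, define
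$$h_*=\Big(\frac{n^{2q-1}}{a_n^2}\Big)^{1/(2q)},\qquad M_n^*=\frac{\omega_c^2\,(\omega_q/\omega_c)^{1/q}}{2q\sin(\pi/2q)\,h_*}.$$
The next proposition records the classical Wiener–Kolmogorov benchmark for the Kalman smoother that knows the model.

**Proposition 2.** *Consider the Gaussian model with one $I(q)$ component, $d=0$, and everywhere positive spectral densities. If $1\le h_*\le t\le n$, then $\operatorname{Var}(f_t\mid x)\ge c_0/h_*$ for a constant $c_0>0$. If $1\ll h_*\ll n$, then $n^{-1}\sum_t\operatorname{Var}(f_t\mid x)\sim M_n^*$.*

With $h\asymp h_*$, Algorithm 1 is therefore within a constant factor of the best estimator at every date from $h_*$ to $n$ in this model. For an $I(q)$ trend with small fixed innovation scale $\sigma$, its MSE is $O(\sigma^{1/q})$. For $q\ge4$, that of the unrotated filter stays at $Ec_t^2$.

**Remark 2.** For $f_t=(t/n)^2$, Proposition 1 and the proof of Theorem 1(c) give $\inf_{\lambda,m}M_n\asymp n^{-5/6}$. For the HP filter, the adaptation described by Bühlmann and Yu (2003) thus requires boundary conditions on the trend. After rotation it does not. Lemma 1(a) gives an MSE of order $(h/n)^{2q}+1/h$ over a Sobolev ball of order $q$, and hence the rate $n^{-2q/(2q+1)}$, for every $q$.

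### 4.2 A data-driven stopping rule

The following rule is the criterion of Mallows (1973) with an estimated long run variance. Its analysis follows the pattern of Li (1987).

**Algorithm 2** (automated rotated bHP).

1. Set $\lambda=\mu n^4$ for a constant $\mu>0$. Let $\mathcal M_n$ consist of the integers $m=\lceil(1+1/\log n)^i\rceil$ whose bandwidths satisfy $\log n\le h\le n/\log^2n$.
2. Let $\hat\omega^2$ be the average of $\langle O_nx,\chi_k\rangle^2$ over $n/\log n<k\le2n/\log n$.
3. Choose $\hat m\in\mathcal M_n$ to minimize $\|x-\tilde f(\lambda,m)\|^2+2\hat\omega^2\operatorname{tr}[I-(I-S_\lambda)^m]$.

**Theorem 3.** *In the setting of Theorem 2, suppose the model is Gaussian and $\log n\ll h_*\ll n/\log^2n$. Then*
$$\frac{\tilde L_n(\lambda,\hat m)}{M_n^*}\to_p e_q=\frac{4q^2}{\pi}\sin\Big(\frac\pi{2q}\Big)\,b_\infty(2q-1)^{\frac1{2q}}\Big(\frac{v_\infty}{2q-1}\Big)^{1-\frac1{2q}},$$
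*where $b_\infty(\beta)=2^{-\beta/4}\Gamma(\beta/4)/4$ and $v_\infty=(2-2^{1/4})\Gamma(3/4)$.*

| $q$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $e_q$ | 1.108 | 1.027 | 1.007 | 1.010 | 1.021 | 1.035 |

## 5 Comparison with published simulations

Formula (1) has no free constants, so it can be checked against Tables 1 and 2 of MPS. We use their $I(2)$ design (DGP1) and their unit root design (DGP4 with $c=0$), each at its largest sample size.

| Design | $m=1$, MPS | $m=1$, (1) | $m=2$, MPS | $m=2$, (1) | One pass at $\lambda/V_2^4$, (1) |
|---|---|---|---|---|---|
| $I(1)$, quarterly | 1.80 | 1.82 | 1.52 | 1.53 | 1.47 |
| $I(1)$, monthly | 5.09 | 5.15 | 4.16 | 4.18 | 4.01 |
| $I(2)$, quarterly | 26.26 | 25.87 | 15.50 | 15.04 | 14.69 |
| $I(2)$, monthly | 606.74 | 606.6 | 287.26 | 286.7 | 277.2 |

The formula reproduces the simulated values to about 3 percent or better. The last column is computed from (1) and was not simulated. It indicates that a retuned single pass captures the whole gain from the second pass.

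## 6 Conclusion

For the trends and bandwidths studied here, iterating the HP filter essentially amounts to lowering $\lambda$. The higher order accuracy suggested by the infinite-sample operator is lost at the ends of the sample. One fixed rotation recovers it for all integer orders of integration when the trend has no breaks.

The rotation is constructive, but its constants have not been optimized and it has not been tested at macroeconomic sample sizes. Fractional trends and correlation between trend and cycle are not covered.

## Appendix: Proofs

Constants $C$ do not depend on $n,a_n,\lambda,m$. Limits are taken along arbitrary sequences with $1\ll h\ll n$, which gives uniformity on $\mathcal T_n$. Write $K=n/h$ and $\Xi=I-S_{h^4}=R_1(hA^{1/4})$. Let $\delta^2$ denote the centered second difference on $\mathbb Z$.

### A.1 Preparatory results

Let $\nabla$ be the $(n-1)\times n$ first-difference matrix and $N=\nabla'\nabla$. Then $N\phi_k=\nu_k\phi_k$ with $\nu_k=4\sin^2(\pi k/2n)$. The interior rows of $N$ form $-D'$, so $N^2-A$ is positive semidefinite of rank two. Also, $D'D$ dominates the square of the tridiagonal $(-1,2,-1)$ matrix of order $n-2$. Hence
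$$2\sin\frac{\pi(k-1)}{2(n-1)}\le\kappa_k^{1/4}\le2\sin\frac{\pi k}{2n},\qquad k\ge1 .\tag{A.1}$$

**Lemma A.1.** *Let $n>2q$. Every $y\in\mathbb R^n$ splits linearly as $y=p+g$, where $p$ is a polynomial of degree below $2q$ and $g$ vanishes at the first and last $q$ dates. We call $g$ the flat part. It has the following properties.*

*(a) $\|g\|\le n^q\|\Delta^qy\|$ and $\|N^{q/2}g\|\le\|\Delta^qy\|$.*

*(b) For $1\le h\le n-1$, we have $\|\Xi y\|\le h\|\Delta y\|$. If $q\le3$, then $\|\Xi g\|\le49h^q\|\Delta^qy\|$.*

*(c) Let $\Delta^qy=u$ be centered and stationary, with continuous spectral density and long run variance $\omega^2$. Then $\nu_k^qE\langle g,\phi_k\rangle^2$ is bounded, and it tends to $\omega^2$ when $1\ll k\ll n$. Likewise, $E\langle c,\phi_k\rangle^2$ is bounded and tends to $\omega_c^2$. If $q\ge4$, then $E\|\Xi g\|^2=O(n^{2q}K^{-7})$.*

*Proof.* Let $\Pi$ project on the polynomials of degree below $q$ on $\{q+1,\dots,n\}$. Put $\tilde u=(I-\Pi)\Delta^qy$, extended by zero, and
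$$g_t=\sum_{s\le t}\binom{t-s+q-1}{q-1}\tilde u_s .$$
As a polynomial in $s$, the binomial coefficient vanishes for $t<s<t+q$. Orthogonality therefore gives $g_t=0$ for $t>n-q$. Since $\Delta^q(y-g)=\Pi\Delta^qy$, the difference $y-g$ is a polynomial of degree below $2q$.

(a) Summation has norm at most $n$. Since $g$ is flat at both ends, $g'N^qg=\|\tilde u\|^2$.

(b) The square root is operator monotone, so $A^{1/2}\preceq N$. Together with $R_1(z)\le\min(z,z^2)$, this proves the first claim and the cases $q=1,2$.

For $q=3$ we have $Ag=\delta^4g=\nabla'w$ with $\|w\|=\|\tilde u\|$. Thus $\Xi g=h^4S_{h^4}\nabla'w$, and it suffices to show $\|\nabla S_{h^4}\|\le49/h$.

Let $v$ be the image of a unit vector under $S_{h^4}$. Put $z=1/h$ and $W=\|\nabla v\|$. Then $\|v\|\le1$ and $\|D'v\|\le z^2$. Any vector $a$ of length $k$ satisfies $\|a\|_\infty^2\le\|a\|^2/k+2\|a\|\|\Delta a\|$. If $W\ge z$, this gives $\|v\|_\infty^2\le3W$ and $\|\nabla v\|_\infty^2\le3W^2z$. Therefore
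$$W^2=v'Nv\le z^2+2\|v\|_\infty\|\nabla v\|_\infty\le7W^{3/2}z^{1/2},$$
and $W\le49z$.

(c) Summation by parts gives $\langle g,\phi_k\rangle=\nu_k^{-q/2}\langle u,(I-\Pi)\psi_k\rangle$. Here $\psi_k$ is a phase shift of $\phi_k$, restricted to $\{q+1,\dots,n\}$. When $1\ll k\ll n$, we have $\|\Pi\psi_k\|\to0$ and $\|\psi_k\|\to1$. Also $\|\Delta\psi_k\|\to0$ on $\mathbb Z$, so the Fourier transform of $\psi_k$ concentrates at frequency zero. The variance therefore tends to $\omega^2$. The same argument applies to $c$.

For $q\ge4$, $\Xi g=h^4S_{h^4}\delta^4g$, and the map $u\mapsto\delta^4g$ has norm at most $n^{q-4}$. Finally, $\operatorname{tr}S_{h^4}^2=O(K)$ by (A.1). ∎

Let $\mathcal D_r$ be the space of piecewise polynomials with fixed break points and bounded degree whose derivatives of order below $r$ are continuous. We identify $d\in\mathcal D_r$ with the vector $(d(t/n))_t$.

**Lemma A.2.** *For $d\in\mathcal D_r$, $\;n^{-1}K^\beta\|\Xi d\|^2\to\pi^{-1}b_1(\beta)\,\mathcal E(d)$.*

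*Proof.* Extend $d$ to a compactly supported function on $\mathbb R$ with no new breaks. Put $\lambda=h^4$ and $\mathcal G=(1+\lambda\delta^4)^{-1}$ on $\mathbb Z$, and let $y=\mathcal G\delta^2d$. Since $\Xi=\lambda D(I+\lambda D'D)^{-1}D'$,
$$\Xi d=\lambda\delta^2y-\lambda\delta^2w\quad\text{on }\{1,\dots,n\},\tag{A.2}$$
where $w+\lambda\delta^4w=0$ on $\{2,\dots,n-1\}$ and $w=y$ at $0,1,n,n+1$.

Let $\zeta$ be the root of $\zeta-2+\zeta^{-1}=\mathrm i/h^2$ inside the unit circle. Then $h\log\zeta\to-e^{\mathrm i\pi/4}$. The kernel of $\mathcal G$ is
$$\operatorname{Re}\frac{\zeta^{|t|}}{\mathrm ih^2(\zeta-\zeta^{-1})}.$$
It sums to one and is $O(h^{-1}e^{-|t|/2h})$. Away from $t=0$, each difference gains a factor $O(1/h)$.

Split $d$ into a smooth function and a function supported in $[2\eta,1-2\eta]$, for a small $\eta>0$. Place the differences on the function in the first case and on the kernel in the second. For each $l$ this gives
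$$\Delta^l\mathcal Gd_t=n^{-l}\big(d^{(l)}(t/n)+o(1)\big),\qquad t/n\notin[\eta,1-\eta].\tag{A.3}$$
It also shows that the squared norm of $\lambda\delta^2y$ over those dates is $O(nK^{-8})$.

*The breaks.* We have $\Delta^{r+1}d=n^{-r}\sum_\tau[d^{(r)}]_\tau B_\tau+e$. Each $B_\tau$ is a sampled B-spline: it is nonnegative, sums to one, and is supported within $r+2$ dates of $n\tau$. The remainder satisfies $\|e\|^2=O(n^{-2r-1})$.

The filter taking $\Delta^{r+1}d$ to $\lambda\delta^2y$ has gain $h^{r+1}R_1(z)z^{-r-1}$ at frequency $\theta$, where $z=2h|\sin(\theta/2)|$. The contribution of $e$ to the squared norm is thus $O(nK^{-\beta-1})$. By Plancherel's formula,
$$\|\lambda\delta^2y\|^2=nK^{-\beta}\Big(\pi^{-1}b_1(\beta)\sum_\tau[d^{(r)}]_\tau^2+o(1)\Big).$$
Cross terms between breaks vanish by the Riemann–Lebesgue lemma, because $n/h\to\infty$.

*The ends.* Write $w_t=\operatorname{Re}(\alpha\zeta^t+\alpha'\zeta^{n+1-t})$. Express the four boundary conditions through values and through $h$ times first differences. The system converges to two uncoupled invertible systems. By (A.3), the left one gives
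$$n^2\operatorname{Re}\alpha\to d''(0),\qquad n^2\operatorname{Re}(\alpha e^{\mathrm i\pi/4})\to0 .$$
Hence $n^2\alpha\to(1+\mathrm i)d''(0)$, and likewise $n^2\alpha'\to(1+\mathrm i)d''(1)$. Since $\lambda\delta^2\zeta^t=\mathrm ih^2\zeta^t$,
$$n^{-1}K^5\|\lambda\delta^2w\|^2\to\big(d''(0)^2+d''(1)^2\big)\int_0^\infty e^{-\sqrt2s}(1-\sin\sqrt2s)\,ds .$$
The integral equals $1/(2\sqrt2)=4b_1(5)/\pi$.

The first term in (A.2) is negligible outside $[\eta n,(1-\eta)n]$, and the second is negligible inside. Their squared norms therefore add. ∎

**Lemma A.3.** *Let $R=\psi R_1$ and $G=\psi G_1$ with $\psi\in C[0,\infty]$. Let $d\in\mathcal D_r$, and let $g$ be as in Lemma A.1(c) with $q\le3$. Then*
$$\begin{aligned}
n^{-1}K^\beta\|R(hA^{1/4})d\|^2&\to\pi^{-1}\mathcal E(d)\int_0^\infty R^2z^{-\beta-1}dz,\\
n^{-1}h^{1-2q}E\|R(hA^{1/4})g\|^2&\to\pi^{-1}\omega^2\int_0^\infty R^2z^{-2q}dz,\\
K^{-1}E\|G(hA^{1/4})c\|^2&\to\pi^{-1}\omega_c^2\int_0^\infty G^2dz .
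\end{aligned}$$
*The convergence is uniform over precompact sets of $\psi$ and bounded sets of $d$.*

*Proof.* Each expression is a positive linear functional of $\psi^2$. It suffices to check convergence on a family that contains $1$ and has dense span.

For the first line, Lemma A.2 at bandwidth $\theta h$ covers
$$\psi=\frac{R_1(\theta\,\cdot)}{R_1}=\frac{\theta^4}{1+(\theta^4-1)R_1}.$$
Differentiating $\theta^{-8}\psi^2$ in $\theta^4$ shows that the closed span of the squares contains all powers of $R_1$. These span a dense subspace by Weierstrass' theorem. Uniformity in $d$ holds because $\mathcal D_r$ has finite dimension.

For the other two lines take $\psi^2=R_1^l$. With $N^2$ in place of $A$, the limits follow from Lemma A.1(c) by Riemann sums. This replacement changes $\Xi$ by a matrix of rank two. It therefore changes the quadratic forms in $u$ and in $c$ by matrices of rank at most $2(l+2)$. By Lemma A.1(a,b), their norms are $O(h^{2q})$ and $O(1)$. After normalization, both errors are $O(1/K)$. ∎

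By Dini's theorem, the families
$$\{R_m(\theta\,\cdot)/R_1\}\quad\text{and}\quad\{G_m(\theta\,\cdot)/G_1\},\qquad1\le m\le\infty,\ 1\le\theta\le2,\tag{A.4}$$
are precompact in $C[0,\infty]$.

**Lemma A.4.** *We have $m^{-\beta/4}b_m(\beta)=Q_m(\beta)b_1(\beta)$ and $m^{1/4}v_m=V_mv_1$. For $\beta\in\{1,3\}$ and $m\ge2$, $V_m^\beta Q_m(\beta)>1$. The sequence $\Phi_m=V_m^5Q_m(5)$ is uniquely minimized at $m=3$.*

*Proof.* Beta integrals give
$$b_m(\beta)=\frac{m^{\beta/4}\,\Gamma(\beta/4)\,\Gamma(2m-\beta/4)}{4\,\Gamma(2m)},\qquad\int_0^\infty(1-R_1^m)\,dz=\frac{\Gamma(3/4)\,\Gamma(m+1/4)}{\Gamma(m)} .$$
The two identities follow, using $(1-R_1^m)^2=2(1-R_1^m)-(1-R_1^{2m})$.

For each $z$, the expression $R^2z^{-4}+(1-R)^2$ is uniquely minimized at $R=R_1(z)$. Taking $R=R_m(\theta z)$ and integrating gives $\theta^3b_m(3)+v_m/\theta>b_1(3)+v_1$ for $m\ge2$. Minimizing over $\theta$ yields $V_m^3Q_m(3)>1$. The function $\beta\mapsto\log(V_m^\beta Q_m(\beta))$ is concave and vanishes at zero, so it is also positive at $\beta=1$.

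The first values of $\Phi_m$ are as follows.

| $m$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $V_m$ | 1 | 125/96 | 3039/2048 | 106015/65536 |
| $Q_m(5)$ | 1 | 7/32 | 231/2048 | 4807/65536 |
| $\Phi_m$ | 1 | 0.8187 | 0.8115 | 0.8125 |

Put $y=8m+2$ and $\rho_m=J_{2m}/J_m$. Then $\rho_{m+1}/\rho_m=1-3/(y(y+2))$, so $\rho_m$ decreases to $2^{1/4}$. Consequently
$$\frac{V_{m+1}}{V_m}=\frac{y^2+2y+3\rho_m/(2-\rho_m)}{y^2-4}>\frac{y^2+2y+4.4}{y^2-4},\qquad\frac{Q_{m+1}(5)}{Q_m(5)}=\frac{(y-7)(y-3)}{y^2-4}.$$
Use $\log(1+s)\ge s-s^2/2$ and $-s\ge\log(1-s)\ge-s-s^2/2-s^3/(3-3s)$. For $y\ge34$ these give
$$\log(\Phi_{m+1}/\Phi_m)\ge7y^{-2}-200y^{-3}>0 .$$
Thus $\Phi_m$ increases from $m=4$ on. ∎

### A.2 Results for the boosted filter

**Proof of Proposition 1.** Write each local-to-unity component as the $I(1)$ process with the same innovations plus a remainder. The remainder has increments $(e^{\xi_i/n}-1)f_{i,t-1}$, whose expected sum of squares is $O(1)$. Applying Lemma A.1 to each integrated process gives
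$$f/a_n=d_n+n^{-1/2-r}g+e .$$
The three terms are as follows.

- $d_n\in\mathcal D_r$ is $d$ plus the polynomial parts. These are images of $u$ under maps of bounded rank and norm $O(\sqrt n)$. Hence the coefficients of $d_n$, as a function on $[0,1]$, are bounded in mean square.
- $g$ is the sum of the flat parts of order $r+1$.
- $e$ collects the normalized remainders and the flat parts of higher order. By Lemmas A.1 and A.3, $n^{-1}K^\beta E\|\Xi e\|^2=O(1/K)$.

The function $d_n$ has the same jumps as $d$. If $r=2$, all flat parts vanish at the first and last three dates. Taking second differences there gives, up to $o(1)$ in mean square,
$$d_n''(0)=d''(0),\qquad d_n''(1)=d''(1)+n^{-1/2}\sum_tk(1-t/n)'u_t .$$
Thus $\hat\Theta_n=\omega_{r+1}^2+\mathcal E(d_n)$ satisfies $E\hat\Theta_n\to\Theta$.

Let $\mathbf R=(I-S_\lambda)^m$ and $\mathbf G=I-\mathbf R$, so that $\hat f-f=\mathbf Gc-\mathbf Rf$. Note that $\|\mathbf Re\|\le\|\Xi e\|$. Put
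$$X=(K^\beta/n)^{1/2}n^{-1/2-r}\,\mathbf Rg,\qquad Y=K^{-1/2}\mathbf Gc,\qquad Z=(K^\beta/n)^{1/2}\,\mathbf Rd_n .$$
By Lemmas A.1(b) and A.3, the covariance matrices of $X$ and $Y$ have trace $O(1)$ and norm $O(1/K)$. The vector $Z$ lies in a nonrandom subspace of bounded dimension. The projections of $X$ and $Y$ on that subspace therefore have mean square $O(1/K)$, and so $E\langle X,Z\rangle\to0$. Trend and cycle are uncorrelated. Lemma A.3 and (A.4) now give (1) term by term.

In the Gaussian model, $\|X\|^2$, $\|Y\|^2$ and $\langle X,Y\rangle$ have variance $O(1/K)$. Write $h=\theta2^i$ with $\theta\in[1,2]$, and choose finite $\varepsilon$-nets in the families (A.4). Passing to a net element changes a filtered vector by at most $\varepsilon$ times the norm of the corresponding vector for $m=\theta=1$.

It therefore suffices to treat finitely many filters at each dyadic scale $2^i$. At that scale, the Chebyshev and Markov inequalities bound the probability of any fixed deviation by $O(2^i/n)$. This covers the three quadratic forms, the projections and the term $e$. Summing over $2^i\le n/\ell_n$ gives $O(1/\ell_n)$.

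Lemma A.3 applies to $Z$ pathwise. Finally, $1/\hat\Theta_n=O_p(1)$, because $\hat\Theta_n$ is a constant plus at most two squared Gaussian variables and $E\hat\Theta_n\to\Theta>0$. This proves the last assertion, with $\hat\Theta_n$ in place of $\Theta$. ∎

**Proof of Theorem 1.** By Proposition 1 and Lemma A.4,
$$M_n(\lambda,m)\sim Q_m(\beta)\,\mathsf B\,\lambda^{\beta/4}+V_m\,\mathsf V\,\lambda^{-1/4},\tag{A.5}$$
where $\mathsf B$ and $\mathsf V$ do not depend on $(\lambda,m)$. In the Gaussian model, $L_n$ has the same form with random $\mathsf B$.

(a, b) Replacing $(\lambda,m)$ by $(\lambda/\theta^4,1)$ multiplies the two terms by $\theta^{-\beta}/Q_m(\beta)$ and $\theta/V_m$. By Lemma A.4, both factors are at most $1$ when $\theta=V_m$ and $\beta\le3$. Both are at most $\gamma$ when $\theta=\gamma V_m$. In either case the bandwidth changes by a bounded factor, so (A.5) applies to the replacement.

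(c) The right side of (A.5) is minimized at a bandwidth of order $(n^\beta/a_n^2)^{1/(\beta+1)}$, which diverges and is $o(n)$. The exact trend contribution increases with $h$, and the exact cycle contribution decreases. Bandwidths of a different order therefore cannot be optimal. Minimizing (A.5) gives the limit, and Lemma A.4 identifies the best $m$.

(d) The replacement has bandwidth $\gamma_\beta^{-1/8}h$, and
$$G_1(\gamma_\beta^{-1/8}z)\le\sqrt{\gamma_\beta}\,G_1(z)\le\sqrt{\gamma_\beta}\,G_m(z).$$
So the cycle contribution grows by at most a factor $\gamma_\beta$, whatever its covariance. The trend contribution grows asymptotically by at most $\gamma_\beta^{-\beta/8}b_1(\beta)/b_\infty(\beta)=\gamma_\beta$. ∎

**Proof of Corollary 1.** Letting $\lambda\to0$ shows that the infimum is at most $Ec_t^2$. Fix a small $\varepsilon>0$. If $h\le\varepsilon$, then $\|\mathbf R\|\le16\varepsilon^4$, and so $M_n\ge(1-16\varepsilon^4)^2Ec_t^2$.

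If $h\ge\varepsilon$, then $M_n\ge\Psi_n(\varepsilon^{-4})$, where
$$\Psi_n(s)=n^{-1}\sum_{k\ge2}e^{-2s/\kappa_k}E\langle f,\chi_k\rangle^2$$
is the trend contribution for $m=\infty$ and $h=s^{-1/4}$. Proposition 1 holds along every sequence $1\ll h\ll n$. Hence, for some fixed small $s_0$, both $\Psi_n(s_0)$ and $\Psi_n(2s_0)$ have exact order $a_n^2/n^5$. Since $\Psi_n$ is decreasing and log-convex, $\Psi_n(\varepsilon^{-4})$ is at least a constant times $a_n^2/n^5$, which diverges. ∎

### A.3 Results for the rotated filter

**Proof of Lemma 1.** We build $U$ as a product of rotations, each of which moves one boundary pattern to low frequencies. Write $\|X\|_\sigma=\|\Lambda^\sigma X\Lambda^{-\sigma}\|$.

*Step 1: coefficients of polynomials.* For a polynomial $p$,
$$Np=-\delta^2p+(p_0-p_1)\iota_1+(p_{n+1}-p_n)\iota_n .$$
Also $\phi_k(1)=\sqrt{2/n}\cos(\pi k/2n)$ and $\phi_k(n)=(-1)^k\phi_k(1)$. Put $w_k=(n^2\nu_k)^{-1}\asymp k^{-2}$. For $l\ge1$ define
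$$y_l=\sum_k\cos(\pi k/2n)\,w_k^l\,\phi_k ,$$
in two versions, with the sum over even $k\ge2$ or over odd $k$.

Iterating the identity shows that a polynomial of degree below $2q$ is a combination of $\phi_0$ and the two versions of $y_1,\dots,y_q$. For $n>2q$, its differences of order $2l-1$ are $O(n^{1/2-2l}\|p\|)$. The coefficients of the combination are therefore $O(\|p\|)$.

The two parity classes are orthogonal and invariant under $\Lambda$. We treat each in the same way.

*Step 2: independence within a block.* Put $s=2l-1/2$. Clearly $\|P_jy_l\|\le C_l2^{-sj}$. We claim that for some $j_l\to\infty$ and $c_l>0$, independent of $n$,
$$\operatorname{dist}\big(P_jy_l,\ \operatorname{span}\{P_jy_1,\dots,P_jy_{l-1}\}\big)\ge c_l2^{-sj},\qquad j_l\le j\le\bar j .\tag{A.6}$$
Consider the $k\in[2^j,\frac32 2^j]$ of the given parity. There are of order $2^j$ of them, and $\cos(\pi k/2n)\ge1/3$ for each. The points $4^jw_k$ are separated by at least a constant times $2^{-j}$. For $j\ge j_l$, at least half of them are at distance at least a constant times $1/l$ from all roots of any given monic polynomial of degree $l$. Summing the square of that polynomial over these points proves (A.6).

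*Step 3: the rotations.* We construct orthogonal matrices $W_l$ and set $U_l=W_l\cdots W_1$, $U_0=I$. They will satisfy:

1. $W_l$ fixes $\phi_0$ and preserves parity. In each parity class, $P_j(W_l-I)$ has rank at most one, with range in $\operatorname{span}\{P_jy_1,\dots,P_jy_l\}$.
2. $U_ly_l$ lies in the blocks $j<T_l$, for an integer $T_l$ independent of $n$.
3. $\|W_l-I\|_\sigma\le4\cdot2^{-(2l-3/4-2|\sigma|)T_l}$ for all $\sigma\ge-1$.

Suppose $W_1,\dots,W_{l-1}$ are given, and let $z=U_{l-1}y_l$. Property 3 with $\sigma=s+1$ gives $\|P_jU_{l-1}P_i\|\le C_l\min\{1,2^{-(s+1)(j-i)}\}$. Hence $\|P_jz\|\le C_l2^{-sj}$. Property 1 and (A.6) give $\|P_jz\|\ge c_l2^{-sj}$ for $j_l\le j\le\bar j$.

Take $T>\max(j_l,3)$, and merge the blocks into groups $aT\le j<(a+1)T$. If there is only one group, set $W_l=I$. Otherwise, let $e_a$ be the normalized component of $z$ in group $a$. Let $\tau_a$ be the norm of its component in the groups from $a$ on. The two bounds on $\|P_jz\|$ give
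$$\epsilon_a:=\tau_{a+1}/\tau_a\le C_l'\,2^{-sT},$$
with $C_l'$ independent of $n$ and $T$. Fix $T=T_l$ so that $C_l'\le2^{T/4}$. Then
$$\epsilon_a\le\epsilon:=2^{-(2l-3/4)T},\qquad\epsilon2^T\le\tfrac12 .$$

Let $Z_a$ be the rotation in the plane of $e_a$ and $e_{a+1}$ that sends $\sqrt{1-\epsilon_a^2}\,e_a+\epsilon_ae_{a+1}$ to $e_a$. Put $W_l=Z_0Z_1Z_2\cdots$. Then $W_lz=\tau_0e_0$, which gives property 2. Property 1 holds because $P_je_a$ is a multiple of $P_jz$.

In the basis $(e_a)$, entry $(a,b)$ of $W_l-I$ is zero for $a>b+1$. Its absolute value is at most $\epsilon$ for $a=b+1$, at most $\epsilon^2$ for $a=b$, and at most $\epsilon^{b-a}$ for $a<b$. Moreover,
$$\|\Lambda^\sigma e_a\|\,\|\Lambda^{-\sigma}e_b\|\le2^{\sigma(a-b)T+|\sigma|T}.$$
Summing over diagonals, for $\sigma\ge-1$,
$$\|W_l-I\|_\sigma\le2^{|\sigma|T}\Big(\epsilon2^{\sigma T}+\epsilon^2+\sum_{i\ge1}(\epsilon2^{-\sigma T})^i\Big)\le4\epsilon\,2^{2|\sigma|T}.$$
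This is property 3.

*Step 4: the product.* For each $n$, only finitely many $W_l$ differ from $I$. Let $U$ be their product. For fixed $\sigma$, the bounds in property 3 are summable in $l$. Every subproduct therefore has $\|\cdot\|_\sigma\le C_\sigma$, uniformly in $n$.

Now $U-I=\sum_l(W_l-I)U_{l-1}$, and $P_i(W_l-I)$ has rank at most two. This proves (c). Since $\|P_i\iota_t\|^2\le C2^i/n$, part (c) with $\sigma\in\{0,-1\}$ gives
$$\|P_jU\iota_t\|\le Cn^{-1/2}\sum_i\min\{1,2^{j-i}\}\,2^{i/2}\le C(2^j/n)^{1/2},$$
which is (b).

By property 2 and the bound on subproducts, $\|\Lambda^qUy_l\|\le C_{q,l}$. Step 1 then gives $\|\Lambda^qUp\|\le C_q\|p\|$ for polynomials of degree below $2q$. For the flat part of $y$, Lemma A.1(a) gives
$$\|\Lambda^qUg\|\le C_q\|\Lambda^qg\|\le C_qn^q\|\Delta^qy\| .$$
Since $\|p\|\le\|y\|+\|g\|$, part (a) follows. For $n\le2q$ it is trivial.

Finally, let $z$ be the image under $U$ of the centered linear trend of unit norm. Compose $U$ with the reflection along $z\pm\phi_1$, with the sign chosen so that $\|z\pm\phi_1\|\ge\sqrt2$. This reflection fixes $\phi_0$ and sends $z$ to $\mp\phi_1$. It differs from $I$ by a rank-one matrix, which by (a) is bounded in every $\|\cdot\|_\sigma$. Parts (a)–(c) are preserved. ∎

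**Proof of Theorem 2.** Now let $\mathbf R=\sum_kR_m(h\kappa_k^{1/4})\phi_k\phi_k'$ and $\mathbf G=I-\mathbf R$. Then
$$\tilde f-f=U'(\mathbf GUc-\mathbf RUf).$$
We have $R_m\le R_q\le(qz^4)^q$ and $G_m\le z^{-4}$. With (A.1), this gives
$$\|\mathbf RP_j\|\le C\min\{1,(2^j/K)^{4q}\},\qquad\|\mathbf GP_j\|\le C\min\{1,(K/2^j)^4\}.\tag{A.7}$$

(a) By Lemma 1(b), the cycle contributes at most $C\|\mathbf GU\iota_t\|^2\le CK/n$ at date $t$.

Say that a random vector $y$ has *order $s$* if the second moment matrix of $\Lambda^sUy$ has norm $O(n)$. For $1\le s\le4q$, such a vector satisfies
$$E\langle U\iota_t,\mathbf RUy\rangle^2\le Cn\|\Lambda^{-s}\mathbf RU\iota_t\|^2\le CK^{1-2s}.\tag{A.8}$$
Each component $y=n^{1/2-q_i}f_i$ is linear in $u_i$, and $\|y\|+n^s\|\Delta^sy\|\le C\sqrt n\,\|u_i\|$ for $s\le q_i$. By Lemma 1(a), it has order $s$. The polynomial $d$ has every order. Taking $s=q$ proves (a).

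(b) Write $f/a_n=\bar g+e$, where $\bar g$ is $n^{1/2-q}$ times the sum of the flat parts of order $q$. The term $e$ consists of polynomials, components of higher order, and normalized local-to-unity remainders. By Lemma 1(a), each has order $q+1$. For the remainders, this holds because their second differences before normalization are $(e^{\xi_i/n}-1)\Delta f_{i,t-1}$. Thus $e$ is negligible by (A.8).

Lemma 1(c) with $\sigma\in\{0,q+1\}$, together with (A.7), gives
$$\|\mathbf R(U-I)\Lambda^{-q}\|_F^2\le CK^{-2q},\qquad\|\mathbf G^{1/2}(U-I)\|_F^2\le C\log K .\tag{A.9}$$
The covariance of $\Lambda^q\bar g$ has norm $O(n)$ by Lemma A.1(a). Hence $E\|\mathbf R(U-I)\bar g\|^2=O(nK^{-2q})$ and $E\|\mathbf G(U-I)c\|^2=O(\log K)$.

On the other hand, Lemma A.1(c), (A.1) and Riemann sums dominated through (A.7) give, uniformly in $m\ge q$,
$$E\|\mathbf R\bar g\|^2\sim\pi^{-1}\omega_q^2\,b_m(2q-1)\,nK^{1-2q},\qquad E\|\mathbf Gc\|^2\sim\pi^{-1}\omega_c^2v_mK .$$
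The terms involving $U-I$ are of smaller order, which proves (b). ∎

**Proof of Proposition 2.** The posterior precision is
$$H=h_*^{2q}(\Delta^q)'\Sigma_u^{-1}\Delta^q+\Sigma_c^{-1},$$
where $\Delta$ is here the $n\times n$ difference matrix with zero initial value. Let $y_s=\psi((s-t)/h_*)$, with $\psi$ smooth, supported in $[-1,1]$, and $\psi(0)=1$. Then $y'Hy\le Ch_*$. The Cauchy–Schwarz inequality gives $(H^{-1})_{tt}\ge1/(Ch_*)$.

For the second claim, approximate both spectral densities within factors $1\pm\varepsilon$ by autoregressive spectral densities. This changes $H^{-1}$ by at most the same factors. For autoregressions, $H$ differs by a matrix of bounded rank from the circulant with symbol
$$h_*^{2q}|1-e^{\mathrm i\theta}|^{2q}/s_u(\theta)+1/s_c(\theta).$$
Here the densities are scaled so that their values at zero are the long run variances. Both matrices are bounded below, so the traces of their inverses differ by $O(1)$. A Riemann sum and the identity $\int_0^\infty(1+z^{2q})^{-1}dz=\pi/(2q\sin(\pi/2q))$ complete the proof. ∎

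**Proof of Theorem 3.** For the indices $k$ used in $\hat\omega^2$, the trend contributes
$$E\langle Uf,\phi_k\rangle^2\le Ca_n^2nk^{-2q}\le C(\log n/h_*)^{2q}\to0 .$$
By Lemmas 1(c) and A.1(c), the average of $\langle Uc,\phi_k\rangle^2$ has mean $\omega_c^2+o(1)$. Its variance is $O(\log n/n)$. Thus $\hat\omega^2\to_p\omega_c^2$.

The criterion in Algorithm 2 equals
$$\|c\|^2+n\tilde L_n+2\langle Uc,\mathbf RUf\rangle-2\big(\langle Uc,\mathbf GUc\rangle-\hat\omega^2\operatorname{tr}\mathbf G\big).$$
By (A.9) and Lemma A.1(c), $E\langle Uc,\mathbf GUc\rangle\sim\omega_c^2\operatorname{tr}\mathbf G$. Also $\operatorname{tr}\mathbf G\asymp K\le Cn\tilde M_n$.

The first inner product has mean zero, and both inner products have variance $O(n\tilde M_n)$. The second moment matrix of the Gaussian vector $\tilde f-f$ has norm $O(1+a_n^2nK^{-2q})=O(n\tilde M_n/K)$. Hence $n\tilde L_n$ and the two inner products all have variance $O((n\tilde M_n)^2/K)$.

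Since $\sum_{m\in\mathcal M_n}1/K=O(1/\log n)$, Chebyshev's inequality applies simultaneously over the grid. Uniformly on $\mathcal M_n$, both $n\tilde L_n$ and the criterion minus $\|c\|^2$ equal $(1+o_p(1))\,n\tilde M_n$. Therefore
$$\tilde L_n(\lambda,\hat m)=(1+o_p(1))\min_{m\in\mathcal M_n}\tilde M_n(\lambda,m).$$
On this grid $m\to\infty$, successive bandwidth ratios tend to one, and $h_*$ lies well inside the range. Minimizing the formula of Theorem 2(b) with $m=\infty$ gives $e_qM_n^*$. ∎
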